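\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Dir}{\mathrm{Dirichlet}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\eps}{\varepsilon}

\title{The Concentration of a Paid Triangle:\\
A Short Proof of the Identification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dirichlet--Gamma claims reserving, the width of the predictive distribution
is set by a concentration $c$ that must be estimated from one paid triangle.
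The identification theorem of Van Oirbeek and Verdonck (2026) gives the
asymptotic variance of their cell estimators of $c$ and the mean squared error
rate of the median of those estimators. We give a shorter proof. The
estimation error is written exactly as a ratio, and one integration by parts
formula delivers the variance as a sum of two non-negative terms. No gradient,
covariance matrix or formula for the third and fourth Beta moments is needed.
The same ratio proves the mean squared error rate, which the original argument
infers from tightness alone. We also find the variance under an estimated
Chain-Ladder pattern and deduce the coverage rate of the plug-in bootstrap.
One auxiliary clause of the original statement, a two-sided bound on the
variance of the median, is false, and we give a counterexample to each side.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The concentration and its precision}

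In the Dirichlet--Gamma approach to claims reserving, one number determines
how far the payments of an accident year stray from the development pattern.
That number, the concentration $c$, is read from the same triangle as the
reserve. \citet{VV}, henceforth VV, form a moment estimator $\hat c_{jk}$ for
each development year $j$ and later horizon $k$, and report the median
$\hat c$ of these $M$ cell estimators. Let $\pi_j$ and $F_k$ denote the
incremental and cumulative development proportions. Proposition~4.6 of VV
makes four claims as the number $I$ of accident years grows.
\begin{enumerate}[label=(\alph*)]
\item With $n_k=I-k-1$, the error $\sqrt{n_k}\,(\hat c_{jk}-c)$ is
asymptotically centred normal with variance
\begin{equation}\label{eq:target}
\sigma_{jk}^2=
\frac{c\,(a+1)\bigl[2a(a-3)\,\pi(1-\pi)+3a+1\bigr]}
     {F_k\,\pi(1-\pi)(a+2)(a+3)},
\qquad a=cF_k,\quad \pi=\frac{\pi_j}{F_k}.
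\end{equation}
As VV specify in and after their proof, $F_k$ is treated as known here.
\item This expression is positive for all $c>0$, $F_k\in(0,1]$ and
$\pi\in(0,1)$, and is asymptotic to $2c^2$ for large $c$.
\item The median has the $\sqrt I$ rate, and
$\mathrm{MSE}(\hat c)=O(I^{-1})$.
\item Asymptotically, $\bar\sigma^2/M\le I\,\Var(\hat c)\le\bar\sigma^2$,
where $\bar\sigma^2$ is the average of \eqref{eq:target} over the cells.
\end{enumerate}
VV label no result as their main theorem. We take it to be this one: it is
the identification result of their title, its formula is displayed in their
introduction, and their coverage theorem rests on it.

\subsection{Why integration by parts}

VV obtain \eqref{eq:target} by the bivariate delta method. They multiply a
gradient into a covariance matrix built from the second, third and fourth
central Beta moments, put three rational functions over a common denominator,
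and collect a cubic numerator. Positivity then takes a separate argument in
two cases.

This computation can be avoided. Up to a constant factor, the leading term of
the estimation error is the sample mean of
\[
h(W)=W(1-W)-a(W-\pi)^2,\qquad W\sim\Bet\bigl(a\pi,\,a(1-\pi)\bigr).
\]
The product of $h$ with the Beta density $\rho$ is the derivative of
$w(1-w)(w-\pi)\rho(w)$. Its variance can therefore be found by integrating by
parts, without expanding the square.

\subsection{Contributions}

The main contribution is a short, self-contained proof of (a)--(c)
(Theorem~\ref{thm:main}). Three linear relations replace the moment
calculation, and (b) is visible in the resulting formula. The proof of (c)
also closes a gap. VV pass from $\sqrt I(\hat c-c)=O_p(1)$ to a mean squared
error bound, a step that requires control of the small values of the sample
variance in the denominator. The arithmetic--geometric mean inequality
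supplies that control.

Two complements settle the remainder of the statement. When $F_k$ is estimated
by Chain-Ladder, the variance in (a) acquires an additional term, which VV
leave uncomputed. Proposition~\ref{prop:cl} gives it for equal exposures.
Claim (d), which the proof in VV does not derive, fails on both sides
(Proposition~\ref{prop:false}).

Finally, the coverage rate in Theorem~6.3 of VV follows in a few lines,
without differentiating quantiles and for a finite number of bootstrap draws
(Theorem~\ref{thm:coverage}).

\subsection{Related literature}

Dirichlet allocations were brought to reserving by \citet{SS}. The estimator
studied here, its subcomposition correction and formula \eqref{eq:target} are
those of VV. \citet{VO} returns to the concentration through the likelihood
conditional on row totals. Outside reserving, \citet{OT23,OT26} compute the
asymptotic covariance matrix of the Dirichlet moment estimators, whose four
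entries in the Beta case sum to $F_k^2\sigma_{jk}^2$. They too multiply a
Jacobian into a matrix of moments up to order four. These are the closest
derivations of the constant known to us.

Our integration by parts formula is the Stein identity of the Beta law
\citep{GR,Dobler}. \citet{Afendras}, \citet{Papadatos} and \citet{Ebner} use
such identities to construct estimators, and the last of these recover the
Beta moment estimators from the test functions $1$ and $w$. Evaluating a
squared norm by parts is the standard device for classical orthogonal
polynomials; see \citet{APP} for the Pearson family. What we add is its
application to $h$, which gives \eqref{eq:target} directly. The coverage proof
combines the rank argument of \citet{Wilks} with a total variation bound, a
combination familiar from conformal prediction \citep{Barber}.

\subsection{Paper structure}

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:estimation}
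proves the theorem and its two complements, Section~\ref{sec:coverage} deduces
the coverage rate, and Section~\ref{sec:discussion} concludes. Two textbook
lemmas are proved in Appendix~\ref{app:proofs}. No result of VV is used.

\section{Notation and data structure}\label{sec:notation}

The payment of accident year $i=1,\dots,I$ in development year
$j=0,\dots,J-1$ is $X_{ij}$, and $C_{ik}=\sum_{j\le k}X_{ij}$ is its
cumulative version. The observed triangle is
$\mathcal D=\{X_{ij}:i+j\le I\}$. We fix $J\ge3$, $c>0$ and positive
proportions $\pi_0,\dots,\pi_{J-1}$ with sum one, and put
$F_k=\sum_{j\le k}\pi_j$. Accident years are independent. Within each, the
ultimate $S_i=C_{i,J-1}$ and its allocation are independent, with
\[
S_i\sim\Gam(\alpha E_i,\beta),\qquad
(X_{i0},\dots,X_{i,J-1})/S_i\sim\Dir(c\pi_0,\dots,c\pi_{J-1}),
\]
where $E_i$ is the exposure. By Lemma~\ref{lem:gamma} we may write
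\begin{equation}\label{eq:rep}
X_{ij}=S_i\,\frac{G_{ij}}{G_{i0}+\dots+G_{i,J-1}},
\qquad G_{ij}\sim\Gam(c\pi_j,1),
\end{equation}
with all the $S_i$ and $G_{ij}$ independent. A bar over a random variable
denotes its sample mean, and $\|\cdot\|_p$ is the $L^p$ norm.

\section{Estimation of the concentration parameter}\label{sec:estimation}

\subsection{The identification theorem}

We begin with the estimators of VV.

\begin{definition}[Cell estimators and their median]
For $0\le j<k\le J-2$, let $\hat m$ and $s^2$ be the sample mean and variance
of the proportions $X_{ij}/C_{ik}$, $i=1,\dots,n_k$. Given an estimate
$\hat F_k\in(0,1]$ of $F_k$, set
\[
\hat a_{jk}=\frac{\hat m(1-\hat m)}{s^2}-1,\qquad
\hat c_{jk}=\frac{\hat a_{jk}}{\hat F_k},\qquad
\hat c=\med\{\hat c_{jk}\}.
\]
The pattern error is $\Delta_k=F_k/\hat F_k-1$.
\end{definition}

We use the divisor $n_k$ in $s^2$. The divisor $n_k-1$ lowers $\hat a_{jk}$ by
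$(\hat a_{jk}+1)/n_k$, which affects none of the conclusions. The next theorem
contains claims (a)--(c).

\begin{theorem}[Identification of the concentration]\label{thm:main}
Let $I\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\hat F_k=F_k$, then
$\sqrt{n_k}\,(\hat c_{jk}-c)\xrightarrow{d}\mathcal N(0,\sigma_{jk}^2)$,
where, with $a=cF_k$ and $\pi=\pi_j/F_k$,
\begin{equation}\label{eq:positive}
\boxed{\;\sigma_{jk}^2=\frac{c\,(a+1)}{F_k\,(a+3)}
\left[\,2(a+1)+\frac{3a+1}{a+2}\cdot\frac{(1-2\pi)^2}{\pi(1-\pi)}\right].\;}
\end{equation}
This expression equals \eqref{eq:target}, is positive, and is asymptotic to
$2c^2$ as $c\to\infty$.
\item If every $\Delta_k$ is $O_p(I^{-1/2})$, then so is $\hat c-c$.
\item If $p\ge1$ and every $\|\Delta_k\|_{2p}$ is $O(I^{-1/2})$, then so are
$\|\hat c_{jk}-c\|_p$ and $\|\hat c-c\|_p$. At $p=2$ this is
$\mathrm{MSE}(\hat c)=O(I^{-1})$.
\end{enumerate}
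\end{theorem}

\begin{proof}
(i) Fix a cell and write $n=n_k$ and $\hat a=\hat a_{jk}$. By \eqref{eq:rep},
the proportions $W_i=X_{ij}/C_{ik}=G_{ij}/(G_{i0}+\dots+G_{ik})$ are
independent copies of $W\sim\Bet(a\pi,a(1-\pi))$. Put $q=\pi(1-\pi)$ and
$d=1-2\pi$, and consider the polynomials in $W$
\[
Y=W-\pi,\qquad T=W(1-W)=q+dY-Y^2,\qquad h=T-aY^2 .
\]
The Beta density $\rho$ satisfies $(T\rho)'=-aY\rho$, and $T\rho$ vanishes at
$0$ and $1$. Hence
\begin{equation}\label{eq:parts}
\E[Tg']=a\,\E[Yg]\qquad\text{for every polynomial } g .
\end{equation}
Write $v=\E Y^2$ and $u_r=\E[TY^r]$, so that $u_0=q-v$. The choice $g=Y$ gives
$u_0=av$, whence $\E h=0$ and $v=q/(a+1)$. Three further choices give
\begin{align*}
g&=T: & (a+2)\,u_1&=d\,u_0,\\
g&=TY: & (a+3)\,u_2&=q\,u_0+2d\,u_1,\\
g&=hY: & \E h^2=-\E[TYh']&=2(a+1)\,u_2-d\,u_1 .
\end{align*}
Substituting the first two relations into the third,
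\begin{equation}\label{eq:h2}
(a+3)\,\E h^2=2(a+1)\,q\,u_0+(3a+1)\,d\,u_1
=av\left[2(a+1)\,q+\frac{3a+1}{a+2}\,d^2\right].
\end{equation}

Since $\hat m(1-\hat m)-s^2=\bar T$ and $s^2=\overline{Y^2}-\bar Y^2$, the
estimation error is exactly
\begin{equation}\label{eq:ratio}
\hat a-a=\frac{\bar h+a\,\bar Y^2}{s^2}.
\end{equation}
In probability, $s^2\to v$ and $\sqrt n\,\bar Y^2\to0$. The central limit
theorem for $\bar h$ therefore makes $\sqrt n\,(\hat a/F_k-c)$ asymptotically
centred normal with variance $\E h^2/(vF_k)^2$, which by \eqref{eq:h2} is
\eqref{eq:positive}. Positivity and the equivalent $2c^2$ can be read off.
Putting $d^2=1-4q$ gives \eqref{eq:target}, because
$2(a+1)(a+2)-4(3a+1)=2a(a-3)$.

(ii) This follows from (i) and
\begin{equation}\label{eq:split}
\hat c_{jk}-c=\frac{\hat a-a}{F_k}+\frac{\hat a}{F_k}\,\Delta_k,
\qquad
|\hat c-c|\le\sum_{j,k}|\hat c_{jk}-c| .
\end{equation}

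(iii) By \eqref{eq:split} and the Cauchy--Schwarz inequality, it is enough to
show that $\hat a-a$ is $O(n^{-1/2})$ in every $L^p$. The numerator of
\eqref{eq:ratio} has this order by Lemma~\ref{lem:means}(i), since $h$ and $Y$
are bounded and centred. It remains to bound $1/s^2$ in every $L^p$ for large
$n$. Pairing the observations gives
\[
s^2\ge\frac1{2n}\sum_{l\le n/2}\xi_l\ge\frac{\bar\xi}{6},
\qquad \xi_l=(W_{2l}-W_{2l-1})^2 .
\]
With $\eta=\min\{1,a\pi,a(1-\pi)\}$, the density $\rho(w)$ is at most a
constant times $w^{\eta-1}+(1-w)^{\eta-1}$, so
$\Pr(|W_2-W_1|\le t)=O(t^\eta)$. Thus $\E\,\xi_1^{-\delta}<\infty$ for
$0<\delta<\eta/2$, and Lemma~\ref{lem:means}(ii) gives the bound.
\end{proof}

\subsection{The estimated development pattern}

The hypotheses of (ii) and (iii) hold trivially for a known pattern. For an
estimated pattern VV take the $\sqrt I$ rate for granted. We verify it for
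Chain-Ladder, where
\[
\hat F_k=\frac1{\hat f_k\cdots\hat f_{J-2}},\qquad
\hat f_l=\frac{\sum_{i\le n_l}C_{i,l+1}}{\sum_{i\le n_l}C_{il}} .
\]

\begin{proposition}[Chain-Ladder pattern]\label{prop:cl}
If the exposures stay in a compact subset of $(0,\infty)$, the Chain-Ladder
pattern satisfies $\|\Delta_k\|_p=O(I^{-1/2})$ for all $p\ge1$ and
$0\le k\le J-2$. If all exposures equal $E$, then
\[
\sqrt{n_k}\,(\hat c_{jk}-c)\xrightarrow{d}
\mathcal N\bigl(0,\;\sigma_{jk}^2+c^2\omega_k^2\bigr),
\qquad
\omega_k^2=\Bigl(1+\frac1{\alpha E}\Bigr)\frac{1-F_k}{F_k\,(c+1)} .
\]
\end{proposition}

\begin{proof}
Put $U_{il}=C_{il}/F_l$, whose mean does not depend on $l$. Then
\begin{equation}\label{eq:product}
1+\Delta_k=\prod_{l=k}^{J-2}\left(1+
\frac{n_l^{-1}\sum_{i\le n_l}(U_{i,l+1}-U_{il})}
     {n_l^{-1}\sum_{i\le n_l}U_{il}}\right).
\end{equation}
For $l\le J-2$, $C_{il}$ is the product of $S_i$ and an independent
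$\Bet(cF_l,c(1-F_l))$ variable. Each positive moment of $U_{il}$, and each
sufficiently small negative moment, is therefore bounded in $i$. By
Lemma~\ref{lem:means} and H\"older's inequality, every fraction in
\eqref{eq:product}, and hence $\Delta_k$, is $O(I^{-1/2})$ in every $L^p$.

With equal exposures the denominators tend to $\mu=\E S_1$, and extending each
numerator to a mean over all $I$ rows changes it by $O_p(I^{-1})$. The
first-order terms of the product then telescope:
\[
\Delta_k=\frac1{\mu I}\sum_{i\le I}(S_i-U_{ik})+o_p(I^{-1/2}).
\]
Here $(S_i-U_{ik})/\mu$ is centred, with variance
$(\E S_1^2/\mu^2)\,\Var(C_{1k}/S_1)/F_k^2=\omega_k^2$. Moreover, $\Delta_k$
depends on $G_{i0},\dots,G_{ik}$ only through their sum, whereas $\hat a_{jk}$
is a function of their ratios to that sum. The two are independent by
Lemma~\ref{lem:gamma}, and the limit follows from \eqref{eq:split}.
\end{proof}

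\subsection{The variance of the median}

The bounds in claim (d) would hold for the mean of non-negatively correlated
estimators. They do not carry over to the median.

\begin{proposition}[Failure of both variance bounds]\label{prop:false}
For a known pattern the limit $\tau^2=\lim_{I\to\infty}I\,\Var(\hat c)$
exists. As $\eps\to0$:
\begin{enumerate}[label=(\roman*)]
\item if $J=5$ and $(c\pi_l)_l=(1,1,\eps,1,1)$, then $M=6$ and
$\tau^2/\bar\sigma^2\to0$;
\item if $J=4$ and $(c\pi_l)_l=(\eps^2,1,\eps,1)$, then $M=3$ and
$\tau^2/\bar\sigma^2\to3/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\psi_{jk}$ be the variable $h/(vF_k)$ of cell $(j,k)$, all cells being
evaluated on the first row. By \eqref{eq:ratio}, the errors
$\sqrt I(\hat c_{jk}-c)$ converge jointly to a centred normal vector $Z$ with
the covariances of $\psi$. Theorem~\ref{thm:main}(iii) gives uniform
integrability of their squares, so $\tau^2=\Var(\med Z)$.

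(i) By \eqref{eq:positive}, $\sigma_{23}^2\to\infty$ while the other five
variances stay bounded. The median of six numbers lies within the range of any
five of them. Hence $\tau^2$ stays bounded while $\bar\sigma^2\to\infty$.

(ii) Now \eqref{eq:positive} gives
$\sigma_{01}^2\sim\sigma_{02}^2\sim8/(3\eps^2)$ and
$\sigma_{12}^2=O(1/\eps)$, so $\bar\sigma^2\sim\frac23\sigma_{01}^2$. The
proportions of cells $(0,1)$ and $(0,2)$ are $W$ and $WV$, where
$W=X_{10}/C_{11}$ and $V=C_{11}/C_{12}$ are independent, with
\[
\E W^2\le\E W\le\eps^2,\qquad \E(1-V)^2\le\E(1-V)\le\eps .
\]
In both cells $h(w)=w-2w^2+O(\eps w+\eps^4)$ uniformly on $[0,1]$, so the two
variables $h$ differ by $O(\eps^{3/2})$ in $L^2$. Both cells also have
$vF_k\sim\eps^2/4$. Therefore
$\|Z_{01}-Z_{02}\|_2=\|\psi_{01}-\psi_{02}\|_2=o(1/\eps)$. The median of three
numbers lies between any two of them, so $\tau^2\sim\sigma_{01}^2$.
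\end{proof}

Both counterexamples persist under the Chain-Ladder pattern with equal
exposures. The additional term in \eqref{eq:split}, multiplied by $\sqrt I$,
has limiting $L^2$ norm $c\,\omega_k$, which stays bounded as $\eps\to0$.

\section{Coverage of the parametric bootstrap}\label{sec:coverage}

The coverage proof of VV starts from the conditional law of the reserve under
diffuse anchoring, and we work in the same setting. Given the observed total
$x_i$ of row $i$, the density of its allocation is proportional to the
Dirichlet density times $w^{-\alpha E_i}e^{-\beta x_i/w}$, where $w$ is the
share paid to date. By dominated convergence this factor disappears as
$\alpha,\beta\to0$. In the resulting \emph{diffuse model}, the $x_i$ are fixed
positive numbers and the allocations are independent Dirichlet vectors.

The triangle is then a function of the observed subcompositions, which by
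Lemma~\ref{lem:gamma} are independent of the paid shares $V_i$. Given
$\mathcal D$, the reserve is therefore
\begin{equation}\label{eq:reserve}
R=\sum_{i=I-J+2}^{I}x_i\,\frac{1-V_i}{V_i},\qquad
V_i\sim\Bet\bigl(cF_{I-i},\,c(1-F_{I-i})\bigr)\ \text{independently}.
\end{equation}
Theorem~\ref{thm:main} holds in this model, as its proof does not use the law
of the $S_i$. The rate in Proposition~\ref{prop:cl} holds when the $x_i$ stay
in a compact subset of $(0,\infty)$: the observed $U_{il}$ again have means
free of $l$ and the moment bounds used there.

The plug-in bootstrap makes $B$ independent draws from \eqref{eq:reserve} with
$\theta=(c,F_0,\dots,F_{J-2})$ replaced by its estimate $\hat\theta$. For
$\gamma\in(0,1)$ and $r=\lfloor\gamma(B+1)/2\rfloor\ge1$, let $\mathrm{CI}$
run from the $r$-th smallest to the $r$-th largest draw. Its coverage error is
bounded triangle by triangle.

\begin{theorem}[Coverage rate]\label{thm:coverage}
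In the diffuse model there is a constant $L$, depending only on $\theta$, such
that
\[
\bigl|\Pr(R\in\mathrm{CI}\mid\mathcal D)-(1-\gamma)\bigr|
\le L\,|\hat\theta-\theta|+\frac2{B+1}.
\]
If $\|\Delta_k\|_2=O(I^{-1/2})$ for $0\le k\le J-2$, then
$\Pr(R\in\mathrm{CI})=1-\gamma+O(I^{-1/2}+B^{-1})$.
\end{theorem}

\begin{proof}
Condition on $\mathcal D$. One further bootstrap draw has a uniform rank among
the $B+1$ draws, so it lies in $\mathrm{CI}$ with probability $1-2r/(B+1)$,
within $2/(B+1)$ of $1-\gamma$. Replacing that draw by $R$ changes the
probability by at most the sum of the total variation distances between the
$J-1$ true and fitted Beta laws.

The derivative of a Beta density in a shape parameter is the density times the
centred version of $\log w$ or $\log(1-w)$, so its $L^1$ norm is locally
bounded in the parameters. This proves the inequality for $\hat\theta$ in a
small ball around $\theta$. Outside the ball it is trivial once $L$ exceeds
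the reciprocal of the radius. Finally, take expectations, using
$|\hat F_k-F_k|\le|\Delta_k|$ and Theorem~\ref{thm:main}(iii) with $p=1$.
\end{proof}

Letting $B\to\infty$ gives the $O(I^{-1/2})$ rate of Theorem~6.3 of VV.

\section{Discussion}\label{sec:discussion}

The identification theorem rests on two identities. The ratio
\eqref{eq:ratio} gives the limit law and the moment bounds, and the
integration by parts formula \eqref{eq:parts} gives the constant. The form
\eqref{eq:positive} also explains that constant. Its first term is common to
all cells at a horizon, and its second is a penalty for imbalance that
vanishes at $\pi=1/2$. The penalty is unbounded as $\pi$ approaches $0$ or
$1$, which is why the average cell variance can misrepresent the variance of
the median.

\subsection{Limitations}

Claim (d) is refuted, and we offer no closed form for $\tau^2$ in its place.
The rates and variances are asymptotic in $I$ at fixed $J$, so the warning of
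VV against using \eqref{eq:target} on a short triangle still applies. For an
estimated pattern the mean squared error rate needs a moment condition, which
we verify only for Chain-Ladder with comparable volumes. The coverage result
concerns diffuse anchoring only, and we do not claim that its rate is sharp.
The results of VV on residual bootstraps and on compound Poisson data are
separate from the identification theorem and are not treated here.

\appendix
\section{Proofs and derivations}\label{app:proofs}

Both lemmas are classical, and are proved here to keep the paper
self-contained.

\subsection{Normalised Gamma variables}

\begin{lemma}[Sum and proportions]\label{lem:gamma}
If $G_l\sim\Gam(b_l,1)$, $l=0,\dots,k$, are independent, then their sum $G$ is
$\Gam(\sum_l b_l,1)$ and is independent of $(G_l/G)_l$, which is
$\Dir(b_0,\dots,b_k)$.
\end{lemma}

\begin{proof}
The substitution $g_l=tw_l$ with $\sum_l w_l=1$ has Jacobian $t^k$. It turns
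the density kernel $\prod_l g_l^{b_l-1}e^{-g_l}$ into
$t^{\sum_l b_l-1}e^{-t}\prod_l w_l^{b_l-1}$.
\end{proof}

Applied to a partial sum and its complement, the lemma shows that the ratio of
the partial sum to $G$ is Beta distributed, with the two summed shapes as
parameters.

\subsection{Moments of sample means}

\begin{lemma}[Positive and negative moments]\label{lem:means}
Let $\xi_1,\dots,\xi_n$ be independent.
\begin{enumerate}[label=(\roman*)]
\item If they are centred and $\|\xi_i\|_p\le K$ for an even integer $p$, then
$\|\bar\xi\|_p\le A_pKn^{-1/2}$, where $A_p$ depends only on $p$.
\item If they are positive and $\E\,\xi_i^{-\delta}\le K$ for some $\delta>0$,
then $\|1/\bar\xi\|_p\le K^{1/\delta}$ for $1\le p\le n\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the expansion of $\E(\sum_i\xi_i)^p$, a term vanishes if some index
occurs exactly once. There remain $O(n^{p/2})$ terms, each at most $K^p$ in
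absolute value.

(ii) The arithmetic--geometric mean inequality gives
$\E\,\bar\xi^{\,-n\delta}\le\prod_i\E\,\xi_i^{-\delta}\le K^n$, and $L^p$ norms
increase with $p$.
\end{proof}

\end{document}
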